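# Modal Clustering without Transversality: Instance-Optimal Certificates and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modal clustering assigns each point to the density mode that gradient ascent reaches from it. In two or more dimensions, known polynomial error bounds require well-separated clusters or a transversal (Morse–Smale) gradient flow, and they do not say which assignments can be trusted. We construct confidence sets for the destinations of all points that hold simultaneously, in finite samples, for every density in a Hölder ball. When the critical points are nondegenerate, these sets are instance optimal in every dimension: if any valid procedure certifies the cluster of a point from order $n/\log^2 n$ samples, ours certifies it from $n$. We also show that dropping transversality changes the rate of clustering. With $N$ saddles of curvature ratio $\rho<1$, the minimax risk is polynomial in $n$, with an exponent that decays geometrically in $N$. In the plane we determine this exponent exactly.

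## 1 Introduction

Modal clustering, usually carried out by the mean-shift algorithm [10], is one of the few clustering methods with a precise population target. A cluster is the basin of attraction of a mode under the gradient flow of the density [7]. This target is hard to control statistically, because the label of a point depends on its entire ascent path. A small estimation error far from the point can send it to another mode.

Suppose, for instance, that an ascent path leads from one saddle directly into a second. Paths that start in a wide band are squeezed together at the first saddle and reach the second as a thin bundle. A tiny change of the density there relabels the whole band. The Morse–Smale condition excludes this picture, but densities that satisfy the condition can be arbitrarily close to it.

Azizyan, Chen, Singh and Wasserman [4] left open how to estimate the clustering risk, and what to do when clusters are not well separated. They suggested identifying the ambiguous points and allowing them several labels. Here we show how to do this optimally, and how large the unavoidable error is when one assumes only that critical points are nondegenerate.

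**Related work** Mean shift and related hill-climbing methods are known to be *consistent* [1, 2]. Confidence bands for gradient lines were recently studied in [3].

*Risk bounds* need further assumptions. In [4], polynomial rates hold when the density on the cluster boundaries vanishes with $n$. Without that condition, and under a growth assumption on the gradient, the guarantee covers points at distance $(\log n)^{-c}$ from the boundaries. For Morse–Smale functions, under further regularity conditions, [8] bounds the displacement of the boundaries linearly in the gradient error. The asymptotic risk in one dimension is computed in [6]. We know of no published minimax or instance-optimal result for densities that are merely nondegenerate.

Several *tools* come from elsewhere. Integrating a noisy vector field along a curve saves one dimension in the rate [13]. Berkenkamp et al. [5] certify a region of attraction by checking one-step confidence bounds on a grid and extending them by Lipschitz continuity. We combine this device with outer approximation of a map by a directed graph [12]. We also use local shadowing [15], the idea of realizing approximate orbits by perturbation [11], and a two-point argument for confidence sets [14]. Chains of saddles were used in [9] to slow down gradient descent.

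**Our contributions** We give a certificate for the cluster of every point, whose validity needs only smoothness. We prove that, point by point, no valid procedure saves more than a factor of order $\log^2 n$ in sample size. The main step turns any path allowed by the confidence sets into an exact ascent path of a statistically close density. Finally, we bound the minimax risk without transversality in every dimension, with matching exponents in the plane.

## 2 Background and Assumptions

We observe $n$ independent samples from a density $p$ on $\mathbb R^d$, $d\ge2$. Let $\Phi_t$ be the flow of $\dot x=\nabla p(x)$ and let $F=\Phi_1$. We write $\mathrm{dest}_p(x)=\lim_{t\to\infty}\Phi_t(x)$ when the limit exists, and $F_q$ for the time-one map of another density $q$.

**Model assumptions** Fix $\beta\ge3$ and write $\beta=\beta_0+\vartheta$, with $\beta_0$ an integer and $\vartheta\in(0,1]$. Let $\|f\|_\beta$ be $\max_{j\le\beta_0}\|\nabla^jf\|_\infty$ plus the $\vartheta$-Hölder seminorm of $\nabla^{\beta_0}f$.

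**Assumption 1 (smoothness).** *The density lies in the class $\Sigma$ of densities supported in $[0,1]^d$ with $\|p\|_\beta\le L$.*

We cluster the region $\mathcal X=\{p\ge\lambda\}$, for a fixed $\lambda>0$.

**Assumption 2 (nondegeneracy).** *On $\{p\ge\lambda/4\}$ we have $|\nabla p|+\sigma_{\min}(\nabla^2p)\ge b>0$.*

Here $\sigma_{\min}$ is the smallest singular value. Under Assumption 2, the set $\mathcal C$ of critical points in $\{p\ge\lambda/4\}$ is finite, and every orbit in that region converges to one of them. Each is a mode, a minimum or a saddle. Nothing is assumed about the orbits that join them.

**Certificates** A procedure that returns sets $S(x)\subseteq\mathbb R^d$ is *$\alpha$-valid* if
$$\mathbb P_p\{\mathrm{dest}_p(x)\in S(x)\}\ge1-\alpha$$
for every $p\in\Sigma$ and every $x$ that has a destination. Fix $\delta>0$ smaller than half the least distance between points of $\mathcal C$. The procedure *resolves* $x$ if $\operatorname{diam}S(x)\le\delta$. When coverage holds, two resolved points of $\mathcal X$ have the same destination exactly when their sets intersect.

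**Clustering risk** Let $I_p(x,y)$ indicate that $x$ and $y$ have the same destination. As in [4], we measure pairwise errors:
$$R(\hat I,p)=\mathbb E_p\iint_{\mathcal X\times\mathcal X}\mathbf 1\{\hat I(x,y)\ne I_p(x,y)\}\,p(x)p(y)\,dx\,dy .$$
The *curvature ratio* of a saddle is its smallest positive Hessian eigenvalue divided by the largest modulus of a negative one. For $\rho\in(0,1]$, let $\mathcal M(N,\rho)$ contain the densities that satisfy both assumptions and have at most $N$ saddles in $\mathcal C$, each with ratio at least $\rho$.

## 3 Theory

We first estimate one step of the flow and propagate its uncertainty to obtain certificates. We then show that the uncertainty that remains is unavoidable, and finally we measure it. All proofs are in Appendix A.

**One-step confidence sets** Define
$$u=\frac{\log n}{n},\qquad h=u^{1/(2\beta+d)},\qquad a=\frac{\beta-1}{2\beta+d-1},$$
$$\ell(x)=\max\{|\nabla p(x)|,h\},\qquad \varepsilon(x)=\big(u/\ell(x)\big)^a\le\bar\varepsilon:=h^{\beta-1}.$$
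We will estimate $F(x)$ to accuracy $\varepsilon(x)$. The accuracy is better where the flow is fast, since a longer arc averages more data.

Fix a smooth kernel of order at least $\beta$, supported in the unit ball. Let $\tilde p$ be the kernel estimate with bandwidth $h$ from the first half of the sample, and $\hat p_w$ the estimate with bandwidth $w$ from the second half. Define $\tilde\ell,\tilde\varepsilon$ like $\ell,\varepsilon$, with $\tilde p$ in place of $p$.

For $v$ in the grid $\mathcal G=n^{-1}\mathbb Z^d\cap[0,1]^d$, solve
$$\dot\xi=\nabla\tilde p(\xi),\quad\xi(0)=v,\qquad\qquad \dot J=-J\,\nabla^2\tilde p(\xi),\quad J(1)=\mathrm{Id}.$$
With $w=(u/\tilde\ell(v))^{1/(2\beta+d-1)}$, set
$$\hat F(v)=\xi(1)+\int_0^1J(t)\,(\nabla\hat p_w-\nabla\tilde p)(\xi(t))\,dt. \tag{1}$$

**Certified clusters** Draw an edge $v\to v'$ if $|v'-\hat F(v)|\le C_0\tilde\varepsilon(v)$. Call $v$ *terminal* if $|\nabla\tilde p(v)|\le C_0\bar\varepsilon$. Let $[x]$ be a grid point nearest to $x$. We define $\hat S(x)$ as the union of the closed balls of radius $\sqrt d/n$ around the terminal vertices reachable from $[x]$.

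**Theorem 1.** *Let $C_0$ be large enough, depending only on $\beta,d,L$ and the kernel. For every $p\in\Sigma$ and $n\ge2$, with probability at least $1-1/n$, the set $\hat S(x)$ contains all limit points of the orbit of $x$, simultaneously for all $x\in[0,1]^d$.*

Under Assumption 2, pairwise errors can therefore involve only unresolved points. These points are known to the user, and twice their mass bounds the clustering loss.

**Instance optimality** A *chain* is a finite or infinite sequence with
$$|x_{k+1}-F(x_k)|\le K\varepsilon(x_k), \tag{2}$$
where $K$ is a constant fixed in Appendix A.1. An infinite chain *ends at* $c\in\mathcal C$ if $|x_k-c|\le h$ for all large $k$. The *ambiguous set* is the deterministic set
$$\mathcal A_n=\{x\in\mathcal X:\text{ some chain from $x$ ends at a point other than }\mathrm{dest}_p(x)\}.$$

**Theorem 2.** *Let $p$ satisfy Assumptions 1 and 2, with $\|p\|_\beta\le L/4$. There are $\kappa>0$ and $n_0$, depending only on $\beta,d,L,\lambda,b,\delta$ and the kernel, such that the following holds for $n\ge n_0$.*

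*(i) With probability at least $1-1/n$, $\hat S$ resolves every point of $\mathcal X\setminus\mathcal A_n$.*

*(ii) For every $x\in\mathcal A_n$, every $\alpha$-valid procedure that uses at most $\kappa\alpha^2n/\log^2n$ samples from $p$ resolves $x$ with probability at most $3\alpha$.*

Part (ii) holds at the true density. The competitor may be designed for this particular $p$ and $x$, and it needs only pointwise coverage. Integrating over $x$, its expected unresolved mass is at least $(1-3\alpha)\int_{\mathcal A_n}p$. Ours is at most $\int_{\mathcal A_n}p$ with high probability. Thus $\mathcal A_n$ characterizes what can be certified, however the saddles are connected.

**Rates without transversality** To label every point, take a density $\hat q\in\Sigma$ such that
$$|F_{\hat q}(v)-\hat F(v)|<C_0\tilde\varepsilon(v),\qquad|\nabla\hat q(v)-\nabla\tilde p(v)|<C_0\bar\varepsilon\qquad\text{for all }v\in\mathcal G, \tag{3}$$
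and put $\hat I=I_{\hat q}$. For measurability, take the first such member of a countable $C^2$-dense subset of $\Sigma$, or a fixed density if there is none. This estimator does not use $N,\rho,\lambda$ or $b$. Let
$$r_0=\frac{\beta-1}{2\beta+d},\qquad r_1=\frac{\beta-1+\min\{\rho,a\}}{2\beta+d}.$$

**Theorem 3.** *Let $N\ge2$, $\rho\in(0,1]$ and $\eta>0$. The following bounds hold for all large $n$, with constants independent of $n$ and $p$.*

*(i) In every dimension and for every $p\in\mathcal M(N,\rho)$,*
$$\operatorname{vol}(\mathcal A_n)+R(\hat I,p)\le C\,n^{-r_0\left(\frac{\rho}{\rho+d}\right)^{N-1}+\eta}.$$

*(ii) If $d=2$, then $R(\hat I,p)\le C\,n^{-r_1\rho^{N-1}+\eta}$ for every $p\in\mathcal M(N,\rho)$.*

*(iii) In every dimension there are $L,\lambda,b$ and $\kappa>0$ such that every estimator $I'$ satisfies*
$$\sup_{p\in\mathcal M(N,\rho)}R(I',p)\ge\kappa\,n^{-r_1\rho^{N-1}}.$$
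*This remains true if the supremum is restricted to any $C^2$-dense subclass.*

The planar minimax exponent is therefore exactly $r_1\rho^{N-1}$. In every dimension the exponent is positive, and for $\rho<1$ it decays geometrically in $N$. The reason is that a saddle squeezes a band of width $t$ to width $t^{1/\rho}$, and this can happen $N-1$ times before the last saddle decides the label.

For example, take $d=2$, $\beta=3$, $\rho=1/2$ and four saddles. The gradient can be estimated at rate $n^{-1/4}$, while the clustering exponent is $1/28$. By the last sentence of (iii), assuming a generic property without quantifying it does not restore a faster uniform rate.

## 4 Practical Implementation

**Algorithm 1** (CertifiedModalClustering)

1. **Input:** the sample, $\beta$ and $L$.
2. Compute $\tilde p$ from the first half of the sample.
3. For each $v\in\mathcal G$, compute $\hat F(v)$ by (1) from the second half.
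4. Build the directed graph and mark its terminal vertices.
5. For a query $x$, search the graph from $[x]$ and return $\hat S(x)$.

The graph has $O(n^d)$ vertices. The quantities in (1) are needed only to accuracy $1/n$, since such errors can be absorbed in $C_0$. The algorithm thus takes polynomial time in fixed dimension. The constant $C_0$ given by the proof is conservative, and we report no experiments. The selection (3) is used only for Theorem 3, and we do not claim that it can be computed efficiently.

## 5 Conclusion

Modal clusters can be certified point by point, at nearly the best possible sample size, without separation or transversality. Connections between saddles leave the risk polynomial but shrink its exponent geometrically. Our bounds on the worst-case exponent do not match for $d\ge3$, although Theorem 2 holds there in full. Closing that gap, reducing the factor $\log^2n$, and treating unknown smoothness remain open.

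## A Proofs

Positive constants $C$ and $\kappa$ may change from line to line. They depend on $\beta,d,L$ and the kernel. From A.2 on, they may also depend on $\lambda,b$, and $n$ is large. They depend on $N,\rho,\eta$ where these appear.

We use three facts repeatedly. First, $\bar\varepsilon/h\to0$. Second, $F$ and $F^{-1}$ are $C$-Lipschitz. Third, $|\nabla p|$ changes by at most a constant factor along an orbit in unit time, because $\frac{d}{dt}\nabla p=\nabla^2p\,\nabla p$.

We also use the inequalities $\mathrm{KL}\le\chi^2$, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $1-\mathrm{TV}\ge e^{-\mathrm{KL}}/2$ from [16, Ch. 2]. Throughout, $\psi$ is a smooth probability density supported in $[-1,1]$. The function $\chi$ is a smooth radial cutoff with values in $[0,1]$, equal to one on $B(0,1/2)$ and zero outside $B(0,1)$.

### A.1 Confidence sets

**Lemma 1.** *On an event $\mathcal E$ of probability at least $1-1/n$, we have $\|\nabla\tilde p-\nabla p\|_\infty\le C\bar\varepsilon$ and $|\hat F(v)-F(v)|\le C\tilde\varepsilon(v)$ for all $v\in\mathcal G$.*

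*Proof.* For $j=1,2$, the bias of $\nabla^j\tilde p$ is $O(h^{\beta-j})$. Its summands have size $O(h^{-d-j})$ and variance $O(h^{-d-2j})$. Bernstein's inequality on a polynomially fine net gives
$$\|\nabla^j\tilde p-\nabla^jp\|_\infty\le Ch^{\beta-j},\qquad j=1,2,$$
with probability at least $1-1/(2n)$. Condition on a first half for which this holds.

Fix $v$ and let $e(t)=\Phi_t(v)-\xi(t)$. Gronwall's inequality gives $|e|\le C\bar\varepsilon$ on $[0,1]$. Since $\nabla^2p$ is Lipschitz,
$$\dot e=\nabla^2\tilde p(\xi)e+(\nabla p-\nabla\tilde p)(\xi)+O(\bar\varepsilon h^{\beta-2}).$$
Moreover $\bar\varepsilon h^{\beta-2}\le\bar\varepsilon h\le C\tilde\varepsilon(v)$. Variation of constants yields
$$\hat F(v)-F(v)=\int_0^1J(t)(\nabla\hat p_w-\nabla p)(\xi(t))\,dt+O(\tilde\varepsilon(v)).$$
The integral has mean $O(w^{\beta-1})$, and $w^{\beta-1}=\tilde\varepsilon(v)$.

The curve $\xi$ spends time at most $Cw/\tilde\ell(v)$ in any ball of radius $w$. This is trivial if $\tilde\ell(v)=h$, since then $w=h$. Otherwise, split $[0,1]$ into $O(1)$ intervals, on each of which the velocity has a component of at least $\kappa\tilde\ell(v)$ in a fixed direction.

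The contribution $Z$ of one observation to $\int J\nabla\hat p_w(\xi)\,dt$, before averaging, therefore satisfies
$$|Z|\le Cw^{-d}/\tilde\ell(v),\qquad\mathbb E|Z|\le C/w,\qquad\mathbb E|Z|^2\le Cw^{-d-1}/\tilde\ell(v).$$
Recall that $u/\tilde\ell(v)=w^{2\beta+d-1}$. Bernstein's inequality and a union bound over $\mathcal G$ bound all deviations by $C(w^{\beta-1}+w^{2\beta-1})$, with probability at least $1-1/(2n)$. ∎

*Proof of Theorem 1.* On $\mathcal E$, the numbers $\tilde\varepsilon([x])$ and $\varepsilon(x)$ are comparable, and both are at least $\kappa/n$. By Lemma 1 and the Lipschitz property of $F$, the sequence $[F^k(x)]$ is a path of the graph when $C_0$ is large.

Every limit point $c$ of a gradient orbit is critical. It is thus fixed by the flow, and so is also a limit point along integer times. Some vertex $v$ of the path then has $|v-c|\le\sqrt d/n$. This vertex satisfies $|\nabla\tilde p(v)|\le C\bar\varepsilon$, so it is terminal. ∎

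We now fix $K$ so large that the following hold on $\mathcal E$. Each is immediate from Lemma 1 and Lipschitz continuity.

- A path from $[x]$ to a terminal vertex becomes an infinite chain when we repeat its last vertex forever and replace its first entry by $x$.
- Every orbit of $F_{\hat q}$ is a chain.

For large $C_0$, the density $p$ satisfies (3) on $\mathcal E$, so $\hat q$ does too. Then $\|\nabla\hat q-\nabla p\|_\infty\le C\bar\varepsilon$. Both Hessians are Lipschitz, so interpolation gives
$$\|\nabla^2\hat q-\nabla^2p\|_\infty+\|\nabla F_{\hat q}-\nabla F\|_\infty\le C\bar\varepsilon^{1/2}. \tag{4}$$

### A.2 Chains

Let $D(x)=\operatorname{dist}(x,\mathcal C)$ and $\mathcal V=p(\mathcal C)$. By Assumption 2 and the inverse function theorem, the points of $\mathcal C$ are $\kappa$-separated, so $|\mathcal C|\le C$. By the same argument and Taylor's formula, on $\{p\ge\lambda/3\}$ we have
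$$\kappa D(x)\le|\nabla p(x)|\le CD(x),\qquad\operatorname{dist}(p(x),\mathcal V)\le CD(x)^2. \tag{5}$$

**Lemma 2.** *Every chain from $\mathcal X$ stays in $\{p\ge\lambda/2\}$. For $h\le s\le\kappa$ it has the following properties.*

*(a) For $j>i$ we have $p(x_j)\ge p(x_i)-C\bar\varepsilon^2$. If $D(x_i)\ge h$, then $p(x_j)\ge p(x_i)+\kappa D(x_i)^2$.*

*(b) Between two visits to $B(c,s)$, $c\in\mathcal C$, it stays in $B(c,Cs)$.*

*(c) At most $C\log(2/s)$ indices have $D(x_k)\ge s$.*

*(d) Once in $B(c,s)$ for a mode $c$, it stays there. If it visits $B(c,s)$ for a minimum $c$, it started there.*

*In particular, every infinite chain from $\mathcal X$ ends at exactly one point of $\mathcal C$.*

*Proof.* (a) Since $p(F(x))-p(x)=\int_0^1|\nabla p(\Phi_tx)|^2dt$,
$$p(x_{k+1})-p(x_k)\ge\kappa|\nabla p(x_k)|^2-C\bar\varepsilon|\nabla p(x_k)|-C\bar\varepsilon^2 .$$
While (5) applies, a step thus raises $p$ by $\kappa D(x_k)^2$ unless $D(x_k)\le C\bar\varepsilon$. In the exceptional case, $p(x_k)$ and $p(x_{k+1})$ are within $C\bar\varepsilon^2$ of the same critical value. The levels that can be crossed downward therefore have total length $C\bar\varepsilon^2$. By induction the chain stays in $\{p\ge\lambda/2\}$, and (a) follows.

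(b) Suppose the chain leaves $B(c,C_1s)$ between the visits. Its first point outside has $C_1s\le D(x_k)\le CC_1s$ when $s$ is small. By (a), $p$ rises by at least $\kappa C_1^2s^2-C\bar\varepsilon^2$ between the visits. But $p$ varies by at most $Cs^2$ on $B(c,s)$, a contradiction for large $C_1$.

(c) By (a) and (5), after such an index all values exceed $p(x_k)$ by at least $\kappa t_k$, where $t_k=\max\{s^2,\operatorname{dist}(p(x_k),\mathcal V)\}$. The $2t$-neighborhood of $\mathcal V$ has length $O(t)$, so only $O(1)$ of these indices have $t_k\in[t,2t]$. Sum over dyadic $t$.

(d) The map $F$ is a contraction near a mode, and $F^{-1}$ is a contraction near a minimum. The errors in (2) are $o(s)$.

The last claim follows from (c) with $s=h$ and the separation of $\mathcal C$. ∎

For $c\in\mathcal C$, let $A=\nabla F(c)=\exp(\nabla^2p(c))$. Let $\Pi_\pm$ be the orthogonal projections on the positive and negative eigenspaces of $\nabla^2p(c)$. If $c$ is not a mode, let $\mu$ be the smallest positive eigenvalue.

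**Lemma 3 (shadowing).** *Let $\nu=0$, or let $c$ be a non-mode and $\nu=(1-\eta)\mu$ with $\eta\in(0,1)$. For all small enough $r$, the following holds. For every chain $(x_k)_{0\le k\le m}$ in $B(c,r)$, $m\le\infty$, there is an orbit $y_k=F^k(y_0)$ with*
$$\sup_k|y_k-x_k|\le C\bar\varepsilon,\qquad|y_0-x_0|\le C\sup_ke^{-\nu k}\varepsilon(x_k).$$
*If $m=\infty$, then $\mathrm{dest}_p(y_0)=c$.*

*Proof.* The differences $z_k=y_k-x_k$ must solve $z_{k+1}=Az_k+f_k(z_k)$, where
$$f_k(z)=F(x_k+z)-x_{k+1}-Az.$$
Here $|f_k(0)|\le K\varepsilon(x_k)$, and $f_k$ is $Cr$-Lipschitz on $B(0,r)$. It suffices to solve
$$z_k=\sum_{i<k}A^{k-1-i}\Pi_-f_i(z_i)-\sum_{k\le i<m}A^{k-1-i}\Pi_+f_i(z_i).$$
By summing geometric series, the linear operator applied to $(f_i)$ is bounded in both norms $\sup_k|z_k|$ and $\sup_ke^{-\nu k}|z_k|$. For small $r$, the contraction principle gives a solution with $\sup_k|z_k|\le C\bar\varepsilon$. Taking the weighted norm of the equation gives the second bound. A gradient orbit that remains near $c$ forever converges to $c$. ∎

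### A.3 Instance optimality

We first realize a single jump by a perturbation supported in a thin tube.

**Lemma 4.** *For every small enough $\tau>0$ there is $C_\tau$ with the following property. Let $\|P\|_\beta\le L$, let $\Phi^P$ be the gradient flow of $P$, and let $G=|\nabla P(y)|$ and $e=|y'-y|>0$. Suppose that $C_\tau e\le w\le\tau G$. Then there is a function $g$ such that:*

*(a) $\|g\|_\infty\le C_\tau ew$, $\ \|g\|_\beta\le C_\tau ew^{1-\beta}$ and $\|g\|_2^2\le C_\tau e^2w^{d+1}G$.*

*(b) $|P-P(y)|\le2\tau G^2$ on the support of $g$.*

*(c) An orbit of $\nabla(P+g)$ runs from $\Phi^P_{-5\tau}(y)$ to $\Phi^P_{5\tau}(y')$. Along it $|P-P(y)|\le6\tau G^2$. The difference $P-P(y)$ is below $-4\tau G^2$ at its start and above $4\tau G^2$ at its end.*

*Proof.* Use coordinates $y+\tau G\,(t,z)$, with the $t$-axis along $\nabla P(y)$ and $z\in\mathbb R^{d-1}$. On $|(t,z)|\le10$, the field $V=\nabla P/G$ equals $(1,0)+O(\tau)$, has derivative $O(\tau)$, and has bounded $C^{\beta-1}$ norm. Also
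$$P-P(y)=\tau G^2\,(t+O(\tau)). \tag{6}$$
Orbits are graphs that solve $dz/dt=V_z/V_t$. Let $\gamma$ and $\bar\gamma$ be the graphs through $y$ and $y'$. The function $\gamma$ has slope $O(\tau)$ and bounded $C^\beta$ norm, and $|\bar\gamma(1)-\gamma(1)|\le\zeta:=2e/(\tau G)$.

Put $\omega=w/(\tau G)\le1$. For $\theta\in\mathbb R^{d-1}$ with $|\theta|\le2\zeta$, define
$$g_\theta(t,z)=\psi(t)\,\chi\Big(\frac{z-\gamma(t)}{\omega}\Big)\,\langle\theta,z-\gamma(t)\rangle .$$
Follow the orbit of $V+\nabla g_\theta$ from $(-1,\gamma(-1))$, and let $Z_\theta(t)=z(t)-\gamma(t)$. While $|Z_\theta|<\omega/2$, we have $\nabla_zg_\theta=\psi\theta$ and $\partial_tg_\theta=O(|\theta|)$. Hence
$$Z_\theta'=\psi(t)\theta+O\big(\tau|Z_\theta|+\tau|\theta|+|\theta|^2\big).$$
Note that $\zeta/\omega=2e/w$ is small when $C_\tau$ is large. By Gronwall's inequality, $|Z_\theta|\le2|\theta|<\omega/2$ on $[-1,1]$, and $|Z_\theta(1)-\theta|\le|\theta|/2$.

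The continuous map $\theta\mapsto\bar\gamma(1)-\gamma(1)+\theta-Z_\theta(1)$ therefore sends the ball of radius $2\zeta$ into itself. At a fixed point, which exists by Brouwer's theorem, the perturbed orbit joins $\gamma$ to $\bar\gamma$.

Let $g=\tau G^2g_\theta$ in the original coordinates. Parts (b) and (c) follow from (6). After rescaling any ball of radius $w$ to unit size, $g$ is $O(ew/\tau)$ times a function of bounded $C^\beta$ norm. Its support has volume $O(Gw^{d-1})$. This gives (a). ∎

**Lemma 5 (connecting lemma).** *Let $p$ be as in Theorem 2, and let a chain from $x\in\mathcal X$ end at $c_*$. There is $q\in\Sigma$ with*
$$|\mathrm{dest}_q(x)-c_*|\le C\bar\varepsilon,\qquad\chi^2(q,p)\le C\log^2n/n .$$

*Proof.* Let $R$ be a large constant, to be chosen in Step 3. Only constants marked $C_R$ depend on it.

*Step 1: remove the jumps near critical points.* For each $c$ such that the chain visits $B(c,Rh)$, call the indices from the first visit to the last a *block*. The block of $c_*$ is infinite. By Lemma 2(b), a block lies in $B(c,CRh)$, so different blocks are disjoint. By Lemma 3 with $\nu=0$, we may replace each block by an exact orbit $(y_k)$ within distance $C\bar\varepsilon$.

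*Step 2: restore the starting point.* If the index $0$ is in no block, put $P=p$. Otherwise it is in the block of some $c$. Let $v=y_0-x$ and $\Delta=p(\cdot+v)-p$, and put
$$P=p+\chi\big((\cdot-c)/w_0\big)\,\Delta,\qquad w_0=C'Rh .$$
Choose $C'$ so that $\Phi_t(y_0)-v$ stays inside $B(c,w_0/2)$ during the block. This curve is then the $P$-orbit of $x$, and we replace $y_k$ by $y_k-v$ in this block.

On $B(c,w_0)$ we have $|\Delta|\le C|v|w_0$, because $\nabla p(c)=0$. Also $|\nabla^j\Delta|\le C|v|$ for $1\le j<\beta_0$, and $|\nabla^{\beta_0}\Delta|\le C|v|^\vartheta$. Leibniz's rule gives
$$\|P-p\|_\beta\le2\|p\|_\beta+C|v|w_0^{1-\beta}+C(|v|/w_0)^\vartheta\le L/2+CR^{1-\beta}+o(1).$$
For large $R$ we thus have
$$\|P\|_\beta\le7L/8,\qquad\|\nabla P-\nabla p\|_\infty\le C\bar\varepsilon,\qquad\|P-p\|_2^2\le C_Ru .$$

Call the new sequence $(z_k)$. It starts at $x$, and its steps within blocks are exact for $P$. By Lemma 2(c), at most $C\log n$ other steps remain. For these steps, put
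$$\bar z_k=\Phi_1^P(z_k),\qquad G_k=|\nabla P(\bar z_k)|,\qquad e_k=|z_{k+1}-\bar z_k| .$$
At each of them, $x_k$ or $x_{k+1}$ is outside all blocks. Hence $G_k\ge\kappa Rh$, and $G_k$ is comparable to $\ell(x_k)$. Steps 1 and 2 change an error by at most $C\bar\varepsilon$, and only where $\ell(x_k)\le CRh$. Therefore
$$e_k\le C\bar\varepsilon,\qquad e_k\le C_R\,(u/G_k)^a. \tag{7}$$

*Step 3: realize the remaining jumps.* Ignore the steps with $e_k=0$. If $k<k'$ are consecutive jumps, the $P$-orbit from $z_{k+1}$ to $\bar z_{k'}$ takes at least unit time. Since $e_k=o(G_k)$, it follows that
$$P(\bar z_{k'})-P(\bar z_k)\ge\kappa\max\{G_k^2,G_{k'}^2\}.$$
Fix $\tau$ so small that the intervals $P(\bar z_k)\pm6\tau G_k^2$ are disjoint.

Apply Lemma 4 to $(\bar z_k,z_{k+1})$ with $w_k=He_k^{1/(\beta-1)}$, to obtain functions $g_k$. Choose the constant $H$ so that $C_\tau H^{1-\beta}\le L/64$. Then choose $R$ so that $w_k\le CHh\le\tau G_k$. The condition $C_\tau e_k\le w_k$ holds for large $n$.

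The supports of the $g_k$ are disjoint, so $\|\sum_kg_k\|_\beta\le L/16$. Since $2+(d+1)/(\beta-1)=1/a$, Lemma 4(a) and (7) give
$$\|g_k\|_2^2\le CG_ke_k^{1/a}\le C_Ru .$$

Each arc supplied by Lemma 4(c) lies in its own interval of levels, so it misses the other supports. The $P$-orbits before, between and after these arcs miss all supports. This follows from Lemma 4(b), (c), because $P$ increases along them. The concatenation is thus the orbit of $x$ for $Q=P+\sum_kg_k$. It converges to $c_*$, or to $c_*-v$ if the first block is infinite.

*Step 4: normalize.* The function $Q-p$ is uniformly $o(1)$ and is supported in $\{p\ge\lambda/2\}$. Moreover $\|Q-p\|_2^2\le C_Ru\log n$. Put $q=Q/\int Q$, which has the same orbits as $Q$. Since $|\int Q-1|\le\|Q-p\|_2$, we obtain $q\in\Sigma$ and $\chi^2(q,p)\le Cu\log n$. ∎

*Proof of Theorem 2.* (i) Work on $\mathcal E$. A path from $[x]$ to a terminal vertex $v$ yields a chain from $x$ that is eventually equal to $v$. By Lemma 2 and (5), $v$ is within $C\bar\varepsilon$ of a critical point, and the chain ends there. If $x\notin\mathcal A_n$, this point is $\mathrm{dest}_p(x)$. Hence $\operatorname{diam}\hat S(x)\le C\bar\varepsilon\le\delta$.

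(ii) Lemma 5 gives $q\in\Sigma$ with $|\mathrm{dest}_q(x)-\mathrm{dest}_p(x)|>\delta$. For the stated number of samples, the sample laws under $p$ and $q$ are within total variation $\alpha$.

Let $B$ be the event that $S$ resolves $x$ and $\mathrm{dest}_p(x)\in S(x)$. On $B$, the set $S(x)$ misses $\mathrm{dest}_q(x)$. So $\mathbb P_q(B)\le\alpha$, and hence $\mathbb P_p(B)\le2\alpha$. Validity at $p$ now bounds the probability of resolving $x$ by $3\alpha$. ∎

### A.4 Upper bounds on the risk

Let $p\in\mathcal M(N,\rho)$ and work on $\mathcal E$. Let $\Gamma$ be the set of points whose destination is a non-mode in $\mathcal C$.

**Lemma 6.** *Let $(x_k)$ be an infinite chain from $x\in\mathcal X$. Suppose that $x\in\Gamma$, or that the chain does not end at $\mathrm{dest}_p(x)$. Then some chain $(z_k)$ ends at a non-mode and agrees with $(x_k)$ up to an index $k_0\le\infty$. If $k_0<\infty$, then $\operatorname{dist}(x_{k_0},\Gamma)\le C\varepsilon(x_{k_0})$.*

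*Proof.* If $x\in\Gamma$, take its exact orbit and $k_0=0$. Otherwise $x$ lies in the basin of a mode. If the whole chain lies in that basin, it cannot end at another mode, and we take $k_0=\infty$.

In the remaining case, let $x_{k_0+1}$ be the first point outside the basin. The segment from $F(x_{k_0})$ to $x_{k_0+1}$ is covered by $\Gamma$ and the disjoint open basins of the modes. Being connected, it contains a point $z\in\Gamma$. Continue the chain from $x_{k_0}$ with the exact orbit of $z$. The point $F^{-1}(z)\in\Gamma$ is within $C\varepsilon(x_{k_0})$ of $x_{k_0}$. ∎

Fix a small $\eta>0$. At each non-mode $c$, set
$$\nu=(1-\eta)\mu,\qquad\Lambda=(1+\eta)\mu/\rho,\qquad\rho'=\nu/\Lambda=\rho\,\frac{1-\eta}{1+\eta}.$$
By (4), both $\nabla F$ and $\nabla F_{\hat q}$ are as close to $A$ as we wish on $B(c,r)$, for small $r$ and large $n$. We have $\sigma_{\min}(A)\ge e^{-\mu/\rho}$, and $\det A\ge e^{\mu-\mu/\rho}$ if $d=2$. We may therefore assume that, on $B(c,r)$,
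$$|F(x)-F(x')|\ge(e^{-\Lambda}+\kappa)|x-x'|,\qquad\text{and}\qquad\det\nabla F_{\hat q}\ge e^{\nu-\Lambda}\ \text{ if }d=2. \tag{8}$$
Choose $r'$ so that, by Lemma 2(b), chains stay in $B(c,r)$ between visits to $B(c,r')$.

We treat two settings together.

- **(A)** A step is any move allowed by (2). The size of a set is the volume of its $\bar\varepsilon$-neighborhood. We put $\theta=\rho'/(\rho'+d)$ and $e_0=\bar\varepsilon$.
- **(B)** Here $d=2$, and a step is $x\mapsto F_{\hat q}(x)$. The size of a set is its volume. We put $\theta=\rho'$ and $e_0=0$.

**Lemma 7.** *In both settings the following hold.*

*(a) Let $c$ be a non-mode. The starting points of sequences of $M\le\infty$ steps inside $B(c,r)$ form a set of size at most $C(e^{-\nu M}+e_0)$.*

*(b) Let $E$ have size at most $v$, where $v\ge\max\{e_0,1/n\}$. Consider the $x\in\mathcal X$ from which a sequence of steps reaches $E$, having previously met $B(c,r')$ for no mode $c$ and for at most $N-1$ saddles $c$. These points have volume at most $C(\log n)^Cv^{\theta^{N-1}}$.*

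*Proof.* (a) Let $z_k$ be the difference of two such sequences, and put $W_k=|\Pi_+z_k|-|\Pi_-z_k|$. Let $\sigma$ bound the distance from $A$ to the derivative of $F$, respectively $F_{\hat q}$, on $B(c,r)$. For small $\sigma$,
$$W_{k+1}\ge(e^\mu-2\sigma)|\Pi_+z_k|-(1+2\sigma)|\Pi_-z_k|-Ce_0\ge e^\nu W_k-Ce_0 .$$
Since $W_k\le2r$, we get $|\Pi_+z_0|\le|\Pi_-z_0|+C(e^{-\nu M}+e_0)$. So the $e_0$-neighborhood of the starting set meets each translate of the range of $\Pi_+$ in a set of diameter $C(e^{-\nu M}+e_0)$. Fubini's theorem gives (a).

(b) All sets may be intersected with the unit cube, and we may assume $v\le1$. Pulling a set back by one step multiplies its size by at most $C$. For a non-mode $c$, let $T_cE$ be the set of starting points of sequences with $x_0,\dots,x_{m-1}\in B(c,r)$ and $x_m\in E$, for some $m\ge0$. We claim that each $m$ contributes size at most $Ce^{\gamma m}v$, with $\gamma$ as follows.

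- At a saddle in setting (A), cover $E$ by $Cv/\bar\varepsilon^d$ balls of radius $\bar\varepsilon$. By (8), the starting points that lead to one ball form a set of diameter $C\bar\varepsilon e^{\Lambda m}$. Thus $\gamma=d\Lambda$.
- At a saddle in setting (B), the determinant bound in (8) gives $\gamma=\Lambda-\nu$.
- At a minimum the map expands, and the same two arguments give $\gamma=0$.

Using (a) for all $m>M$, the size of $T_cE$ is at most
$$C(M+1)e^{\gamma M}v+C(e^{-\nu M}+e_0).$$
With $M=\lceil\log(1/v)/(\gamma+\nu)\rceil$, this is at most $Cv^{\nu/(\gamma+\nu)}\log n$. The exponent is $\theta$ at a saddle and $1$ at a minimum.

Now take a sequence as in (b). For each ball $B(c,r')$ that it meets before reaching $E$, group the indices from the first such visit to the last. The groups lie in the disjoint balls $B(c,r)$. By Lemma 2(c), only $O(1)$ indices remain.

Hence $x$ belongs to one of $O(1)$ sets. Each is obtained from $E$ by $O(1)$ one-step pullbacks and operators $T_c$, with at most $N-1$ of the latter at saddles. Composing the bounds proves (b). ∎

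Call $x\in\mathcal X$ *good* if $\mathrm{dest}_p(x)$ is a mode and the chain $F_{\hat q}^k(x)$ ends there, and *bad* otherwise. By (4), $\hat q$ is strictly concave on a fixed ball around each mode of $p$, so it has at most one critical point there. Thus $\hat I=I_p$ on pairs of good points. The loss on $\mathcal E$ is at most $C$ times the volume of the bad points. The complement of $\mathcal E$ adds at most $1/n$ to the risk.

*Proof of Theorem 3(i).* If $x$ is bad or lies in $\mathcal A_n$, Lemma 6 gives a chain from $x$ that ends at a non-mode $c$. From its first visit to $B(c,r')$ onward, this chain stays in $B(c,r)$. By Lemma 7(a), the point of first visit lies in a fixed set $E$ of size $C\bar\varepsilon$.

By Lemma 2(d), the chain meets no ball $B(\cdot,r')$ around a mode. If $c$ is a saddle, it has earlier met such balls around at most $N-1$ saddles. If $c$ is a minimum, the first visit is at time $0$. Lemma 7(b) in setting (A) bounds the volume of these $x$ by $C(\log n)^C\bar\varepsilon^{\,\theta^{N-1}}$. Since $\bar\varepsilon=u^{r_0}$ and $\eta$ is arbitrary, the claim follows. ∎

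*Proof of Theorem 3(ii).* Put $s=\min\{a,\rho'\}$. For a large constant $C_2$, let
$$E=\big\{x:\ p(x)\ge\lambda/2,\ \operatorname{dist}(x,\Gamma)\le C_2\,\bar\varepsilon\,(h/\ell(x))^s\big\}.$$
Note that $\varepsilon(x)=\bar\varepsilon(h/\ell(x))^a\le\bar\varepsilon(h/\ell(x))^s$.

*Bad orbits reach $E$.* Let $x$ be bad and apply Lemma 6 to $x_k=F^k_{\hat q}(x)$. Let $(z_k)$ end at $c$, and let $i$ be the time of its first visit to $B(c,r')$. If $i>k_0$, then $x_{k_0}\in E$.

Suppose instead that $i\le k_0$. From time $i$ on, $(z_k)$ stays in $B(c,r)$. By (8) and $\bar\varepsilon=o(h)$, each step multiplies $\max\{|z_k-c|,h\}$ by at least $e^{-\Lambda}$. By (5), $\ell(z_{i+j})\ge\kappa e^{-\Lambda j}\ell(x_i)$. Since $s\Lambda\le\nu$, Lemma 3 gives
$$\operatorname{dist}(x_i,\Gamma)\le C\sup_{j\ge0}e^{-\nu j}\,\bar\varepsilon\Big(\frac{he^{\Lambda j}}{\ell(x_i)}\Big)^s\le C\bar\varepsilon\Big(\frac h{\ell(x_i)}\Big)^s .$$
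So $x_i\in E$.

In both cases the orbit reaches $E$ at time $\min\{i,k_0\}$. As in part (i), it has earlier met balls around no mode and around at most $N-1$ saddles.

*Area of $E$.* In the plane, $\Gamma$ consists of finitely many critical points and at most $2N$ orbits. Consider the part of $E$ where $\ell(x)\in[l,2l]$, with $l\ge h$. The points of $\Gamma$ close to it have $p\ge\lambda/3$. By (5), their values lie within $Cl^2$ of $\mathcal V$.

Since $p$ is monotone along orbits, these points lie on $O(1)$ arcs, on each of which $p$ ranges over an interval of length $Cl^2$. By (5) again, such an arc has length
$$\int\frac{dp}{|\nabla p|}\le C\int\frac{dp}{\operatorname{dist}(p,\mathcal V)^{1/2}}\le Cl .$$
As $\bar\varepsilon\le l$, this part of $E$ has area at most $Cl\,\bar\varepsilon(h/l)^s$. Summing over dyadic $l\le C$ and using $s<1$, we get $\operatorname{vol}(E)\le Ch^{\beta-1+s}$.

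By Lemma 7(b) in setting (B), the bad points have area at most
$$C(\log n)^Ch^{(\beta-1+s)(\rho')^{N-1}}.$$
Since $\eta$ is arbitrary, the claim follows. ∎

### A.5 Lower bound on the risk

*Proof of Theorem 3(iii).* In this proof, $x,y\in\mathbb R$ and $z\in\mathbb R^{d-2}$ are coordinates.

*Step 1: a sequence of connected saddles.* Take a smooth function $\varphi$ on $\mathbb R$ that tends to $-\infty$ at both ends. Let its critical points be $N+1$ nondegenerate maxima and $N$ minima $x_1<\dots<x_N$, with $\varphi(x_1)<\dots<\varphi(x_N)$. Near $x_j$, let $\varphi(x)=\varphi(x_j)+\rho(x-x_j)^2$. The function $f_0=\varphi(x)-y^2$ has saddles $c_j=(x_j,0)$, each with ratio $\rho$.

For levels between $\varphi(x_j)$ and $\varphi(x_{j+1})$, the level curves of $f_0$ that surround $c_{j+1}$ foliate an annulus. It contains a short horizontal segment to the right of $c_j$ and a short vertical segment above $c_{j+1}$. Join these segments by a smooth curve transverse to the foliation. The resulting curve leaves $c_j$ to the right and enters $c_{j+1}$ from above, and $f_0$ has positive derivative along its interior.

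Let $(s,t)$ be arc length and signed normal distance near this curve. Subtract $t\,\chi(t/\omega)\,\partial_tf_0(s,0)$ from $f_0$. The correction vanishes near both ends, where the curve is already an orbit. It cancels the normal derivative on the curve and changes $\partial_sf_0$ by $O(\omega)$. For small $\omega$, it therefore creates no critical point and makes the curve an orbit. Do this for each $j<N$, call the result $f_1$, and put $f=f_1(x,y)-|z|^2$.

To obtain a density $p$, compose $f$ with a smooth function that vanishes on a left half-line, has positive derivative elsewhere, and is affine above $\varphi(x_1)-1$. Then rescale space isotropically into the unit cube, and normalize. These operations preserve orbits where $p>0$, and they preserve curvature ratios.

Choose $\lambda$ so that $p\ge2\lambda$ wherever $f\ge\varphi(x_1)-1$. For large $L$ and small $b$, we have $p\in\mathcal M(N,\rho)$, with slack in both assumptions. We continue in the coordinates of $f$.

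*Step 2: squeezing.* In coordinates centered at a saddle, the flow is
$$\dot x=2\rho x,\qquad\dot y=-2y,\qquad\dot z=-2z$$
on a fixed box $|x|,|y|,|z|\le y_0$, with $y_0$ small. At $c_1$, let
$$U_t=\{0<x<t,\ y_0/2<y<y_0,\ |z|<y_0\},$$
which has volume $\kappa t$. Orbits from $U_t$ leave the box through $x=y_0$ with $0<y\le Ct^{1/\rho}$ and $|z|\le Ct^{1/\rho}$.

The $(x,y)$-flow does not depend on $z$, and these orbits stay on the left of the connecting curve. They therefore enter the next box through $y=y_0$, with $0<x\le Ct^{1/\rho}$ and $|z|\le Ct^{1/\rho}$. By induction, for small $\zeta$ and $t=\kappa\zeta^{\rho^{N-1}}$, all orbits from $U_t$ enter the box of $c_N$ with $0<x\le\zeta$ and $|z|\le\zeta$. They then converge to the mode $m_+$ to the right of $c_N$.

*Step 3: the alternative.* Let $l$ be either $y_0/4$ or $n^{-1/(2\beta+d)}$, and let $w=(nl)^{-1/(2\beta+d-1)}\le l$. In the box of $c_N$, add to $f$ the function
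$$g=-w^{\beta-1}\,x\;\psi(2y/l-3)\;\chi\big((x,z)/w\big).$$
Let $q$ be the corresponding perturbation of $p$. It is a density, because $g$ is small and odd in $x$.

We have $\|g\|_\beta\le C$, and $g\to0$ in $C^2$. On the support of $g$, we have $|\nabla g|=o(l)$ and $|\nabla f|\ge2l$. So the critical points and their Hessians are unchanged, and $q\in\mathcal M(N,\rho)$. Moreover,
$$\chi^2(q,p)\le Cw^{2\beta+d-1}l=C/n .$$

Take $\zeta=\kappa_0w^{\beta-1}l^\rho$ in Step 2. Before entering the last box, the orbits from $U_t$ lie at levels below the support of $g$, so they are unchanged. They reach $y=2l$ with $0<x\le C\kappa_0w^{\beta-1}$ and $|z|=o(w)$. While they cross $l\le y\le2l$, we have $|x|=O(w^{\beta-1})=o(w)$. The cutoff thus equals one, and
$$\dot x=2\rho x-w^{\beta-1}\psi(2y/l-3),\qquad\dot y=-2y\,(1+o(1)).$$
The crossing takes bounded time, and the time integral of $\psi$ over it is at least $\kappa$. For small $\kappa_0$, the orbits leave this strip with $x<0$. They then follow the left unstable branch of $c_N$ to a mode other than $m_+$.

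*Step 4: testing.* A point of $U_t$ and a point of a fixed small ball around $m_+$ share a cluster under $p$ but not under $q$. For every output of an estimator, the two losses therefore sum to at least $\kappa t$. The laws of $n$ samples have bounded Kullback–Leibler divergence, so $1-\mathrm{TV}\ge\kappa$. One of the two risks is thus at least $\kappa\zeta^{\rho^{N-1}}$.

The two choices of $l$ give $\zeta\asymp n^{-a}$ and $\zeta\asymp n^{-(\beta-1+\rho)/(2\beta+d)}$. Since $a=(\beta-1+a)/(2\beta+d)$, the larger of these is of order $n^{-r_1}$. This proves the bound.

Finally, fix $n$ and a compact subset of $U_t$ with half its volume. Under sufficiently small $C^2$ perturbations, a compact subset of the basin of a nondegenerate mode stays in the basin of the perturbed mode. Such perturbations also change the sample laws arbitrarily little in total variation. We may therefore replace $p$ and $q$ by members of any $C^2$-dense subclass. ∎
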